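# Robust Optimization with Sequential Information Discovery: Optimal Approximation and the Value of Additional Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust optimization with decision-dependent information discovery, a decision-maker spends a limited budget on observing uncertain costs before committing to a solution. Under budgeted uncertainty, the static robust problem is as easy as the nominal one, but a single round of observations already makes it NP-hard. We determine how well such problems can be approximated, for every fixed number of rounds and for unlimited rounds. For the fully sequential problem, we give a 2-approximate policy that uses only a solver for the nominal problem and allows arbitrary observation costs. The factor 2 is optimal unless P = NP. Given a solver for static robust problems, the policy also handles axis-parallel ellipsoids and, with unit observation costs, all permutation-invariant down-closed convex sets. For $k$ observations made in a fixed number $r$ of rounds, we prove that the worst-case loss relative to sequential observation is $\Theta(k^{1/(r+1)})$. A $K$-adaptable policy attains this bound in polynomial time, and approximating the $r$-round optimum with any smaller exponent is NP-hard. In particular, the two-stage problem has approximation threshold $k^{1/2}$, up to $k^{\varepsilon}$, while the multi-stage problem has threshold exactly 2.

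## 1. Introduction

### 1.1. Background & Motivation

Many decisions are preceded by a few costly measurements. Roads are surveyed before a route is fixed, and candidates are interviewed before a team is hired. Vayanos, Georghiou, and Yu (2020) model such situations as robust optimization (RO) problems with *decision-dependent information discovery* (DDID). In their two-stage model all measurements are chosen at once. In their multi-stage model each may depend on earlier outcomes. They approximate both through $K$-adaptability, which yields mixed-integer programs whose size is exponential in the number of stages.

This leaves two basic questions. Can a provably good measurement policy be computed efficiently? And how much is lost by measuring in one batch, or a few, instead of sequentially?

The benchmark for the first question is the theorem of Bertsimas and Sim (2003): under budgeted cost uncertainty, a static robust combinatorial problem reduces to linearly many nominal problems. Chen et al. (2026) recently showed that this theorem has no exact analogue for two-stage DDID unless P = NP. One might expect further stages to make matters worse. We show that, for approximation, they make the problem much easier.

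### 1.2. Literature Review

*Decision-Dependent Information Discovery.* Vayanos et al. (2011, 2020) propose decision rule and $K$-adaptability approximations, without bounds on their suboptimality. For two-stage problems with cost uncertainty, Paradiso et al. (2022) give an exact decomposition method. Omer et al. (2024) give compact mixed-integer formulations and show that, under budgeted uncertainty, a fixed set of measurements can be evaluated efficiently. Chen et al. (2026) prove that optimizing this set is NP-hard even when a solution consists of two items, and they identify polynomial cases of the selection problem. Chen et al. (2025) study selection under discrete budgets. To our knowledge, no polynomial-time constant-factor guarantee was known for general nominal problems, nor any tight comparison of the two-stage and multi-stage models.

*$K$-Adaptability.* Under objective uncertainty, the number of policies needed in two stages is at most the dimension plus one (Hanasusanto et al. 2015, Buchheim and Kurtz 2017). Kurtz (2024) extends this bound to DDID. We borrow from this literature the idea of extracting candidate solutions from a sparse mixed strategy found by the ellipsoid method. Our number of candidates depends on the observation budget and not on the dimension.

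*Stochastic Probing.* Adaptivity gaps are well studied for independent random parameters with known distributions (Gupta et al. 2017, Bradac et al. 2019), as are limited numbers of rounds (Agarwal et al. 2019). Those analyses rely on independence. In our setting the answers are adversarial and are coupled through the uncertainty set.

*Techniques.* Our sequential policy follows the solve, inspect, and re-solve pattern of lazy path planning (Dellin and Srinivasa 2016). Its analysis uses the pooling operation of isotonic regression (Ayer et al. 1955). Our hardness proofs adapt the idea of Dobzinski and Vondrák (2012) of hiding solutions behind a list-decodable code. We build the code from an extractor, in the spirit of Ta-Shma and Zuckerman (2004).

### 1.3. Proposed Approach and Contributions

*(a)* We introduce a surrogate problem with no measurement decisions, in which *every* parameter is revealed, but only to a fixed precision. Its value is within a factor 2 of the fully sequential optimum.

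*(b)* We give a sequential policy that attains the surrogate value. Under budgeted uncertainty with $n$ items, it solves at most $(n+1)^2$ nominal problems. With $1/\varepsilon$ times the observation budget, its factor improves to $1+\varepsilon$.

*(c)* We construct $K$-adaptable policies with few rounds and prove that their trade-off between rounds, observations, and cost has the optimal order.

*(d)* We prove matching hardness results.

For budgeted uncertainty, $k$ observations, and polynomially solvable nominal problems, the results are as follows.

| Observation rounds | Worst-case loss against sequential observation | Polynomial-time factor | NP-hard factor |
|---|---|---|---|
| 1 (two stages) | $\Theta(\sqrt k)$ | $1+\lceil\sqrt k\rceil$ | $k^{1/2-\varepsilon}$ |
| fixed $r$ | $\Theta(k^{1/(r+1)})$ | $1+r\lceil k^{1/(r+1)}\rceil$ | $k^{1/(r+1)-\varepsilon}$ |
| unlimited | $1$ | $2$ | $2-\varepsilon$ |

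### 1.4. Organization of the Paper and Notation

Section 2 presents the model and the surrogate. Sections 3 and 4 treat unlimited and limited numbers of rounds, and Section 5 treats hardness. All proofs are in the E-Companion.

*Notation.* We write $e$ for the all-ones vector, $e_I$ for the indicator vector of a set $I$, and $\circ$ for the entrywise product. We let $a(I):=\sum_{i\in I}a_i$ and $t^+:=\max\{t,0\}$. Binary vectors are identified with sets. A set $\mathcal U\subseteq\mathbb R^n_+$ is *down-closed* if $0\le z'\le z\in\mathcal U$ implies $z'\in\mathcal U$.

## 2. Multi-Stage Combinatorial RO with DDID

### 2.1. Problem Description

Let $\mathcal Y\subseteq\{0,1\}^n$ be nonempty. The *nominal problem* is to minimize a given linear function over $\mathcal Y$. The uncertain cost of $y\in\mathcal Y$ is
$$
C(y,z):=(c+d\circ z)^\top y,\qquad z\in\mathcal Z:=\{z\in\mathcal U:\ z\le u\}.
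$$
Here $c\in\mathbb R^n$, $d>0$, $u\ge0$, and $\mathcal U\subseteq\mathbb R^n_+$ is nonempty, compact, convex, and down-closed.

Observing item $i$ reveals $z_i$ and consumes $a_i>0$ units of an observation budget $B>0$. An *$r$-round policy* deterministically observes $r$ batches of items, each chosen in view of earlier answers, and then selects $y\in\mathcal Y$. It must respect the budget for every $z\in\mathcal Z$. Its *cost* is the supremum of $C(y,z)$ over $z\in\mathcal Z$, where $y$ is its selection under $z$.

Let $V^r_B$ be the infimum cost of an $r$-round policy, and let $V_B:=V_B^n$ be the *fully sequential* value. This is Problem $(\mathcal{MP})$ of Vayanos et al. (2020) with $r+1$ stages, objective uncertainty, and only measurement decisions before the last stage. The case $r=1$ is their two-stage model.

Let $V_{\rm nom}:=\min_{y\in\mathcal Y}c^\top y$. A policy is *$\rho$-approximate for* a value $V$ if its cost is at most
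$$
V_{\rm nom}+\rho\,(V-V_{\rm nom}).
$$
Thus the factor applies only to the part of the cost caused by uncertainty. If $c\ge0$ and $\rho\ge1$, such a policy has cost at most $\rho V$. Running times are measured in the encoding length of the data and the observed values.

### 2.2. Symmetric Uncertainty Sets

**Definition 1.** The set $\mathcal U$ is *symmetric at level* $\tau\ge0$, for the costs $a$ and budget $B$, if the following hold.

- **(S1)** For $z\in\mathcal U$ and nonempty $I$, replacing each $z_i$, $i\in I$, by the mean $\sum_{j\in I}a_jz_j/a(I)$ gives a point of $\mathcal U$.
- **(S2)** $\tau e_I\in\mathcal U$ whenever $a(I)\le B$.
- **(S3)** $\sum_{i\in I}a_iz_i\le\tau a(I)$ whenever $z\in\mathcal U$ and $a(I)>B$.

No symmetry is required of $\mathcal Y$, $c$, $d$, or $u$.

**Observation 1.** *(i) For $p\ge1$ and $\Gamma>0$, the set $\{z\ge0:\sum_ia_iz_i^p\le\Gamma\}$ is symmetric at level $(\Gamma/B)^{1/p}$.*

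*(ii) If $a=e$, $B=k\in\{1,\dots,n\}$, and $\mathcal U$ is permutation-invariant, then $\mathcal U$ is symmetric at level $\max\{t:te_{\{1,\dots,k\}}\in\mathcal U\}$.*

The use of the observation costs as weights in (i) is no restriction. Any other positive weights can be changed to $a$ by rescaling $z$, $d$, and $u$. The case $p=2$ covers axis-parallel ellipsoids intersected with boxes. We call the case $p=1$ *budgeted uncertainty*. It includes the polytope of Bertsimas and Sim, with arbitrary observation costs.

### 2.3. Proposed Max-Min-Max Surrogate

For $\hat z\in\mathcal Z$ and $\tau\ge0$, define
$$
F_\tau(\hat z):=\min_{y\in\mathcal Y}\ \max\{C(y,z):\ z\in\mathcal Z,\ \hat z\le z\le\hat z+\tau e\},\qquad W_\tau:=\sup_{\hat z\in\mathcal Z}F_\tau(\hat z). \tag{1}
$$
Computing $F_\tau(\hat z)$ is a static robust problem. The value $W_\tau$ is what a decision-maker can guarantee when every parameter is reported with error at most $\tau$. The next lemma bounds how much better any sequential policy can do.

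**Lemma 1.** *Let $\kappa>0$, and suppose that $\tau e_I\in\kappa\,\mathcal U$ whenever $a(I)\le B$. Then*
$$
W_\tau\le V_{\rm nom}+(1+\kappa)(V_B-V_{\rm nom}).
$$

It therefore suffices to construct policies of cost at most $W_\tau$.

## 3. A Factor-Two Policy for the Fully Sequential Problem

Our policy selects a tentative solution and inspects its most sensitive items first. It reconsiders the solution whenever the mean of all observations so far is at least $\tau$.

**Algorithm 1.** Start with the empty set $S$ of observed items.

1. Let $\hat z$ equal the observed values on $S$ and zero elsewhere. Compute a minimizer $y$ in $F_\tau(\hat z)$.
2. Sort $J:=\{i\notin S:\ y_i=1,\ u_i>\tau\}$ by nonincreasing $d_i/a_i$.
3. For each $i\in J$, in this order:
   - If $a(S)+a_i>B$, stop and return $y$.
   - Observe $z_i$ and add $i$ to $S$.
   - If $\sum_{j\in S}a_jz_j\ge\tau a(S)$, go to Step 1.
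4. Return $y$.

To force a restart, nature must reveal deviations in proportion to the observation budget spent. Hence the budget can only run out when little deviation remains hidden.

**Lemma 2.** *If $\mathcal U$ is symmetric at level $\tau$, then Algorithm 1 has cost at most $W_\tau$.*

Lemmas 1 and 2 give our first main result.

**Theorem 1.** *If $\mathcal U$ is symmetric at level $\tau$, then Algorithm 1 is 2-approximate for $V_B$ and solves at most $n+1$ static robust problems. Under budgeted uncertainty:*

*(i) it runs in polynomial time with at most $(n+1)^2$ calls to a nominal solver;*

*(ii) for any $\varepsilon>0$, running it with budget $B/\varepsilon$ and $\tau=\varepsilon\Gamma/B$ is $(1+\varepsilon)$-approximate for $V_B$.*

In particular, sequential information discovery for shortest paths, spanning trees, matchings, and minimum cuts is 2-approximable in polynomial time under budgeted uncertainty with $c\ge0$.

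**Remark 1.** Suppose that $c\ge0$ and that the nominal problem with nonnegative costs is only $\rho$-approximable. Under budgeted uncertainty, formula (EC.2) then solves Step 1 within a factor $\rho$. The proof of Lemma 2 gives cost at most $\rho W_\tau\le2\rho V_B$.

## 4. $K$-Adaptability with a Limited Number of Stages

In Sections 4 and 5, uncertainty is budgeted, $a=e$, and the observation budget is a positive integer $k$.

### 4.1. Construction of the Policy

As in Vayanos et al. (2020), an $r$-round policy is *$K$-adaptable* if it follows a precomputed tree of depth $r$ with at most $K$ children per node. Internal nodes prescribe batches of observations, and leaves prescribe solutions. We obtain such a tree from a small family of solutions with affine cost bounds.

**Lemma 3.** *Let $m$ be a positive integer. In polynomial time, given a nominal solver, one can compute a probability distribution on at most $m$ triples $(y,\alpha,\beta)\in\mathcal Y\times\mathbb R\times\mathbb R^n$ such that:*

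*(i) each triple satisfies $C(y,z)\le\alpha+\beta^\top z$ for all $z\in\mathcal Z$;*

*(ii) in each triple, any $m$ entries of $\beta$ have a nonpositive sum;*

*(iii) $\mathbb E[\alpha]\le W_{\Gamma/m}$ and $\mathbb E[\beta]\le0$.*

Property (ii) is preserved under averaging. Every group of triples therefore has an average bound with fewer than $m$ positive coefficients. Observing the corresponding items is enough to run a tournament between groups.

**Theorem 2.** *Let $r,K,m$ be positive integers with $m\le K^r$. In polynomial time, given a nominal solver, one can compute an $r$-round $K$-adaptable policy of cost at most $W_{\Gamma/m}$. It makes at most $rK(m-1)$ observations and uses at most $m$ distinct solutions. For every $k$, it is $(1+k/m)$-approximate for $V_k$.*

**Corollary 1.** *(i) With $k$ observations in $r$ rounds, one can efficiently attain the factor $1+r\lceil k^{1/(r+1)}\rceil$ for $V_k$, and hence for $V_k^r$.*

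*(ii) For $\varepsilon\in(0,1]$, one can efficiently attain the factor $1+\varepsilon$ for $V_k$ with $O(r(k/\varepsilon)^{1+1/r})$ observations in $r$ rounds.*

Thus a single batch of $O(k^2/\varepsilon^2)$ observations nearly matches any $k$ sequential ones, whatever the number of items.

### 4.2. Optimality of the Trade-Off

**Theorem 3.** *For all positive integers $r,b,k$, there is a shortest path instance on parallel paths, with $c=0$, $u=e$, and $\Gamma=1$, such that*
$$
V_k\le\frac{r+2}{k}\qquad\text{and}\qquad V^r_{b^{r+1}}\ge\frac1{(r+1)b^r}.
$$

Fix $r$ and take $b=\lceil k^{1/(r+1)}\rceil$. Together with Corollary 1(i), this shows that the worst-case ratio $(V_k^r-V_{\rm nom})/(V_k-V_{\rm nom})$ is $\Theta(k^{1/(r+1)})$.

Next, suppose that $k'$ observations in $r$ rounds always come within a constant factor of $V_k$. Taking $b=\lceil (k')^{1/(r+1)}\rceil$ gives $k'=\Omega(k^{1+1/r})$. So the dependence on $k$ in Corollary 1(ii) is also optimal.

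## 5. Limits of Polynomial-Time Approximation

Theorem 3 does not exclude an algorithm that approximates the $r$-round optimum well by some other route. Our last result excludes this, and also shows that the constant in Theorem 1 is optimal.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and $r\ge1$. Each of the following tasks is NP-hard on a family of instances with $c\ge0$, $V_{\rm nom}=0$, and $\Gamma=1$, whose nominal problem is solvable in polynomial time for all rational costs:*

*(i) approximating $V_k$ within a factor $2-\varepsilon$;*

*(ii) approximating $V_k^r$ within a factor $k^{1/(r+1)-\varepsilon}$.*

*Unless P = NP, no polynomial-time policy, sequential in (i) and $r$-round in (ii), attains the stated factor.*

The nominal problems in Theorem 4 are built for the reduction. The thresholds are therefore optimal among guarantees that cover all tractable nominal problems, while better factors may exist for particular ones.

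---

# E-Companion

## EC.1. Proofs of Statements in Section 2

**Proof of Observation 1.** *(i)* Let $t$ be the $a$-weighted mean of $z\in\mathcal U$ over $I$. Jensen's inequality gives $a(I)t^p\le\sum_{i\in I}a_iz_i^p\le\Gamma$, which proves (S1) and (S3). Property (S2) follows from $B\tau^p=\Gamma$.

*(ii)* Averaging $z$ over all permutations of $I$ proves (S1). Invariance and down-closedness give (S2). If $|I|>k$ and $t$ is the mean of $z$ over $I$, then (S1) and down-closedness give $te_{I'}\in\mathcal U$ for a $k$-element subset $I'$ of $I$. Hence $t\le\tau$. ∎

**Proof of Lemma 1.** Fix $\hat z\in\mathcal Z$ and a sequential policy with budget $B$ and cost $V$. Put $\lambda:=1+\kappa$ and $\bar z:=\min\{\hat z+\tau e,u\}$, entrywise.

Consider any $z\in\mathcal Z$ with $\hat z\le z\le\bar z$ and any $Q$ with $a(Q)\le B$. Let $z^Q$ equal $\bar z$ on $Q$ and $z$ elsewhere. Then
$$
z\le z^Q\le z+\tau e_Q\in\mathcal U+\kappa\,\mathcal U=\lambda\,\mathcal U .
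$$
Since $\mathcal U$ is down-closed and $z^Q\le u$, we have $z^Q/\lambda\in\mathcal Z$.

Answer each observation $i$ with $\bar z_i/\lambda$. While the observed set $Q$ satisfies $a(Q)\le B$, these answers agree with the scenario $\hat z^Q/\lambda\in\mathcal Z$, so the policy's next step also respects the budget. The policy thus ends with a set $Q$ satisfying $a(Q)\le B$ and a solution $y$.

Let $z$ attain the inner maximum in (1) for this $y$. The scenario $z^Q/\lambda$ agrees with all answers, so
$$
V\ge C(y,z^Q/\lambda)=\tfrac1\lambda C(y,z^Q)+\left(1-\tfrac1\lambda\right)c^\top y\ge\tfrac1\lambda F_\tau(\hat z)+\left(1-\tfrac1\lambda\right)V_{\rm nom}.
$$
Rearrange, and take the infimum over policies and the supremum over $\hat z$. ∎

## EC.2. Proofs of Statements in Section 3

**Proof of Lemma 2.** Each restart follows a new observation, so Step 1 is executed at most $n+1$ times. The budget is respected by construction.

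Fix the true scenario $z\in\mathcal Z$. Let $S_0,\hat z,y,J$ be the objects at the last execution of Steps 1 and 2. Down-closedness gives $\hat z\in\mathcal Z$. Either $S_0$ is empty or it triggered a restart, so
$$
\sum_{i\in S_0}a_iz_i\ge\tau a(S_0).
$$

Relabel the items so that $J=\{1,\dots,q\}$ in sorted order, and consider a nonempty prefix $I=\{1,\dots,j\}$. We claim that
$$
\sum_{i\in S_0\cup I}a_iz_i\le\tau a(S_0\cup I).
$$
If all of $I$ was observed, this holds because no restart followed. Otherwise $I$ contains the item that could not be afforded. Then $a(S_0\cup I)>B$, and (S3) applies. Subtracting the two inequalities yields
$$
X_j:=\sum_{i\le j}a_iz_i\le\tau A_j,\qquad\text{where } A_j:=\sum_{i\le j}a_i,\quad j=0,\dots,q. \tag{EC.1}
$$

Take the least concave majorant of the points $(A_j,X_j)$. Its linear pieces divide $J$ into consecutive blocks, and the slope of each piece is the $a$-weighted mean of $z$ on its block. Define $z'$ by replacing $z$ with these means on the blocks, and then setting $z'_i:=0$ for all $i\notin S_0$ with $y_i=0$. By (S1) and down-closedness, $z'\in\mathcal U$.

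The slopes are nonincreasing, and the first is at most $\tau$ by (EC.1). Hence $z'_i\le\tau<u_i$ on $J$. Every other item outside $S_0$ has $z'_i=0$ or $z'_i=z_i\le u_i\le\tau$. On $S_0$ we have $z'=\hat z$. Therefore $z'\in\mathcal Z$ and $\hat z\le z'\le\hat z+\tau e$, so $C(y,z')\le F_\tau(\hat z)$ by the choice of $y$.

Finally, the partial sums $X'_j:=\sum_{i\le j}a_iz'_i$ are the values of the majorant, so $X'_j\ge X_j$. Put $\pi_j:=d_j/a_j$ for $j\le q$ and $\pi_{q+1}:=0$. This sequence is nonincreasing, and summation by parts gives
$$
\sum_{i\in J}d_iz_i=\sum_{j=1}^q(\pi_j-\pi_{j+1})X_j\le\sum_{j=1}^q(\pi_j-\pi_{j+1})X'_j=\sum_{i\in J}d_iz'_i .
$$
The vectors $z$ and $z'$ agree on all other items of $y$. Thus $C(y,z)\le C(y,z')\le F_\tau(\hat z)\le W_\tau$. ∎

**Proof of Theorem 1.** By (S2), Lemma 1 applies with $\kappa=1$. Together with Lemma 2, it gives the factor 2.

For (i), we use the argument of Bertsimas and Sim (2003). The inner maximum in (1) is a continuous knapsack problem in $z-\hat z$. Dualizing its budget constraint gives
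$$
F_\tau(\hat z)=\min_{\theta}\ \min_{y\in\mathcal Y}\ \Big\{C(y,\hat z)+\theta(\Gamma-a^\top\hat z)+\sum_iy_i\min\{\tau,u_i-\hat z_i\}(d_i-\theta a_i)^+\Big\}, \tag{EC.2}
$$
where $\theta$ may be restricted to the breakpoints $0,d_1/a_1,\dots,d_n/a_n$. For each $\theta$ this is a nominal problem, so Step 1 needs at most $n+1$ calls.

For (ii), apply Lemma 2 with budget $B/\varepsilon$. If $a(I)\le B$, then $\tau a(I)\le\varepsilon\Gamma$, so Lemma 1 applies with budget $B$ and $\kappa=\varepsilon$. ∎

## EC.3. Proofs of Statements in Section 4

**Proof of Lemma 3.** Put $\tau:=\Gamma/m$. Call $(y,\theta,g,h)$ a *column* if $y\in\mathcal Y$, $\theta\in\{0,d_1,\dots,d_n\}$, and, for each $i$, one of $g_i,h_i$ equals $y_i(d_i-\theta)^+$ while the other is zero. By (EC.2), $F_\tau(\hat z)$ is the minimum over columns of
$$
c^\top y+u^\top g+\Gamma\theta+\tau e^\top h+(d\circ y-g-\theta e)^\top\hat z. \tag{EC.3}
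$$

Hence $W_\tau$ is the value of a linear program: maximize $t$ subject to $\hat z\in\mathcal Z$ and to $t$ being at most (EC.3) for every column. This program is feasible and bounded. It can be separated by testing $\hat z\in\mathcal Z$ and then evaluating (EC.2). For such a program, the ellipsoid method finds an optimal dual solution of polynomial support in oracle-polynomial time (Grötschel et al. 1988, §6.5).

The dual solution consists of a distribution on columns and multipliers $\theta^0\ge0$ and $g^0\ge0$ for the constraints $e^\top\hat z\le\Gamma$ and $\hat z\le u$. It satisfies
$$
\mathbb E[d\circ y-g-\theta e]\le g^0+\theta^0e,
$$
$$
\mathbb E[c^\top y+u^\top g+\Gamma\theta+\tau e^\top h]+u^\top g^0+\Gamma\theta^0=W_\tau .
$$
For each column in the support, set $\bar\theta:=\theta+\theta^0+e^\top h/m$ and
$$
\alpha:=c^\top y+u^\top(g+g^0)+\Gamma\bar\theta,\qquad \beta:=d\circ y-g-g^0-\bar\theta e .
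$$
The two dual relations give (iii). For $z\in\mathcal Z$,
$$
\alpha+\beta^\top z-C(y,z)=(g+g^0)^\top(u-z)+\bar\theta(\Gamma-e^\top z)\ge0,
$$
which is (i). Since $d\circ y-g\le\theta e+h$, we have $\beta\le h-(e^\top h/m)e$. As $h\ge0$, this gives (ii).

It remains to reduce the support. Index these triples by $p$. Choose a vertex $\mu$ minimizing $\sum_p\mu_p\alpha^p$ over the nonempty polytope
$$
\Big\{\mu\ge0:\ \sum_p\mu_p=1,\ \sum_p\mu_p\beta^p\le0\Big\}.
$$
Property (iii) still holds. Let $\mathcal P$ be the support of $\mu$, and let $T:=\{i:\sum_p\mu_p\beta_i^p=0\}$. Since $\mu$ is a vertex,
$$
|\mathcal P|\le1+\operatorname{rank}\,(\beta_i^p)_{i\in T,\,p\in\mathcal P}.
$$
By (ii), the sum of any $m$ rows of this matrix is nonpositive in every entry. Its $\mu$-weighted mean is zero, so it vanishes. No $m$ rows are therefore linearly independent, and $|\mathcal P|\le m$. ∎

**Proof of Theorem 2.** Place the triples of Lemma 3 at distinct leaves of a $K$-ary tree of depth $r$, keeping only nodes with a triple below them. For a node $v$, let $(\alpha^v,\beta^v)$ be the conditional mean of $(\alpha,\beta)$ over its leaves. Define
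$$
O_v:=\{i:\beta_i^v>0\},\qquad \Phi_v(S):=\alpha^v+\sum_{i\in S}\beta_i^vz_i .
$$
Lemma 3(ii) gives $|O_v|\le m-1$.

At an internal node $v$, the policy observes $O_{v'}$ for every child $v'$. It then moves to a child minimizing $\Phi_{v'}(S')$, where $S'$ is the set of all items observed so far. At a leaf, it returns that leaf's solution. It makes at most $rK(m-1)$ observations.

We show that on arrival at $v$ with observed set $S$,
$$
O_v\subseteq S\qquad\text{and}\qquad\Phi_v(S)\le W_{\Gamma/m}.
$$
At the root, this is Lemma 3(iii). Suppose it holds at an internal node $v$. Every newly observed item has $\beta_i^v\le0$ and $z_i\ge0$, so $\Phi_v(S')\le\Phi_v(S)$. Moreover, $\Phi_v(S')$ is a convex combination of the values $\Phi_{v'}(S')$ of the children. The chosen child thus satisfies both conditions.

At the final leaf, every unobserved item has a nonpositive coefficient. Lemma 3(i) gives
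$$
C(y,z)\le\alpha^v+(\beta^v)^\top z\le\Phi_v(S)\le W_{\Gamma/m}.
$$
The approximation factor follows from Lemma 1 with $\kappa=k/m$. ∎

**Proof of Corollary 1.** For (i), take $K:=\lceil k^{1/(r+1)}\rceil$ and $m:=\lceil k/(rK)\rceil$. Then $m\le K^r$, $rK(m-1)<k$, and $k/m\le rK$. Also $V_k\le V_k^r$. For (ii), take $m:=\lceil k/\varepsilon\rceil$ and $K:=\lceil m^{1/r}\rceil$. ∎

**Proof of Theorem 3.** Take $M\ge k$ disjoint paths. Path $j$ consists of blocks $E_{j,0},\dots,E_{j,r}$. Block $E_{j,\ell}$ has $b^\ell$ items, each with $d_i=b^{-\ell}$.

For any $\hat z\in\mathcal Z$, some path costs at most $1/M$ under $\hat z$. Raising every coordinate by $1/k$ adds $(r+1)/k$ to its cost. By Lemma 2, $V_k\le W_{1/k}\le(r+2)/k$.

Now consider an $r$-round policy with at most $b^{r+1}$ observations, and put $\eta:=1/((r+1)b^r)$. Nature starts with $z=0$ and with all paths unmarked. It ensures that marked paths cost at least $\eta$, and that after round $\ell$ each unmarked path $j$ has an unobserved item in $E_{j,\ell}$. This holds for $\ell=0$.

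When batch $\ell\ge1$ is announced, nature considers the unmarked paths $j$ for which all of $E_{j,\ell}$ will have been observed after this batch. There are at most $b^{r+1-\ell}$ of them. Each has an item in $E_{j,\ell-1}$ that was not observed in earlier rounds. Nature sets that coordinate to $\eta b^{\ell-1}$, marks the path, and then answers according to $z$. This maintains both conditions and uses at most $\eta b^r$ of the uncertainty budget.

If the policy finally selects an unmarked path $j$, nature sets an unobserved coordinate in $E_{j,r}$ to $\eta b^r$. No answered coordinate is ever changed, and $e^\top z\le(r+1)\eta b^r=1$. So $z\in\mathcal Z$, and the selected path costs at least $\eta$. ∎

## EC.4. Proofs of Statements in Section 5

We use the following case of the extractor theorem of Guruswami et al. (2009). Fix $\delta>0$. For all integers $D\ge2s\ge2$, there is a map
$$
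\mathrm{Ext}:\{0,1\}^D\times\{0,1\}^t\to\{0,1\}^s,\qquad t=O(\log D),
$$
computable in polynomial time, with the following property. If the first argument has min-entropy at least $2s$ and the second is independent and uniform, then the output is within total variation distance $\delta/2$ of uniform. The constant in $O(\log D)$ depends only on $\delta$.

**Lemma EC.1.** *For every $\delta>0$ there is an integer-valued polynomial $P=P(D)\ge D$ with the following property. Let $M\ge2$ be a power of two with $M^2\le2^D$. There are nonempty sets $I_\sigma\subseteq\mathbb Z_M$, $\sigma\in\{0,1\}^D$, of size at most $P$, each computable in polynomial time. Given any $H\subseteq\mathbb Z_M$ with $|H|\ge\delta M$, all $\sigma$ with $I_\sigma\cap H=\emptyset$ can be listed in time polynomial in $D$ and $M$.*

**Proof.** Write $M=2^s$ and identify $\{0,1\}^s$ with $\mathbb Z_M$. Let $N(x)$ be the set of values of $\mathrm{Ext}(x,\cdot)$. Fewer than $M^2$ strings $x$ satisfy $N(x)\cap H=\emptyset$. Otherwise, the uniform distribution on them would have min-entropy at least $2s$ and an output that never lies in $H$.

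Define
$$
I_\sigma:=\bigcup_{j=1}^DN(\sigma_1\cdots\sigma_j0^{D-j}).
$$
Its size is at most $D2^t$, which is bounded by a polynomial in $D$ alone. Call a prefix *alive* if its zero-padded string $x$ has $N(x)\cap H=\emptyset$. Then $I_\sigma$ misses $H$ exactly when all nonempty prefixes of $\sigma$ are alive. Fewer than $M^2$ prefixes of each length are alive, so breadth-first search lists these $\sigma$ in polynomial time. ∎

Both reductions start from a 3-SAT formula $\varphi$ with $D$ variables, which forms part of the description of $\mathcal Y$. By adding unused variables, we may assume that $D$ exceeds any fixed constant. The number $M$ will be polynomial in $D$, so $M^2\le2^D$ holds.

In both reductions, $\mathcal Y$ is closed under taking supersets. It therefore suffices to solve the nominal problem for weights $w\ge0$. For general $w$, solve it for $w^+$ and add all items of negative weight.

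**Proof of Theorem 4(i).** Choose an integer $q\ge2$ with $(2-\varepsilon)(1/2+1/q)<1$. Apply Lemma EC.1 with $\delta=1/2$. Put $G:=qP$ and $k:=G^2-1$, and let $M$ be a power of two in $[2G^2,4G^2)$.

The items form a red copy and a black copy of $\{1,\dots,G\}\times\mathbb Z_M$. All have $d_i=1$. Red items have $c_i=0$ and $u_i=1$. Black items have $c_i=1/G^2$ and $u_i=0$. A set is feasible if it has at least one of the following types:

- **(a)** It contains at least $G^2$ red items.
- **(b)** It contains at least $G^2$ black items.
- **(c)** It contains at least $G^2-1$ red items and, for some assignment $\sigma$ satisfying $\varphi$, it contains both copies of $\{1,\dots,G\}\times I_\sigma$.

Sets of type (a) show that $V_{\rm nom}=0$.

*The nominal problem.* Given $w\ge0$, let $L_{\rm red}$ and $L_{\rm black}$ consist of the $G^2$ lightest items of each color. The best set of type (a) or (b) has weight $\omega:=\min\{w(L_{\rm red}),w(L_{\rm black})\}$.

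For each color and each $g\in\{1,\dots,G\}$, the set $\{j:(g,j)\notin L_{\rm color}\}$ has size at least $M/2$. List all $\sigma$ for which $I_\sigma$ misses one of these $2G$ sets. For each listed satisfying assignment, find the best set of type (c) by adding the lightest remaining red items to the required ones.

A set of type (c) with an unlisted $\sigma$ has at least $G$ items of each color outside $L_{\rm color}$. Its black part thus weighs at least $G\cdot w(L_{\rm black})/G^2\ge\omega/G$. Let $R$ be its red part, and let $t$ be the largest weight in $L_{\rm red}$. Then
$$
w(R)\ge w(L_{\rm red})-t\qquad\text{and}\qquad w(R)\ge Gt.
$$
Adding $G$ times the first inequality to the second gives $w(R)\ge G\omega/(G+1)$. The total weight is at least $G\omega/(G+1)+\omega/G\ge\omega$. Unlisted assignments can therefore be ignored, and the nominal problem is solvable in polynomial time.

*The gap.* Suppose that a policy returns a set of type (a) or (b) when all answers are zero. Then its cost is at least 1. For type (b) this is immediate. For type (a), one selected red item is unobserved, and nature can put its whole budget there. In particular, $V_k\ge1$ if $\varphi$ is unsatisfiable.

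Suppose instead that $\sigma$ satisfies $\varphi$. Since $GP\le k$, we can observe a set $R$ of $k$ red items containing $\{1,\dots,G\}\times I_\sigma$.

- If $z(R)\le1/2$, return $R$ together with the black copy of $\{1,\dots,G\}\times I_\sigma$. This costs at most $1/2+1/q$.
- Otherwise, return $G^2$ red items outside $R$. This costs at most $1/2$.

Hence $V_k\le1/2+1/q$, which proves hardness of approximating the value.

Finally, a $(2-\varepsilon)$-approximate policy has cost below 1 when $\varphi$ is satisfiable. On all-zero answers, it therefore returns a set of neither type (a) nor type (b) exactly when $\varphi$ is satisfiable. Simulating it decides 3-SAT. ∎

**Proof of Theorem 4(ii).** Apply Lemma EC.1 with $\delta=1/(2r+2)$. Choose an integer $q>3/\varepsilon$, and put $b:=P^q$ and $k:=b^{r+1}$. Let $M$ be a power of two in $[k,2k)$.

Use the items and costs from the proof of Theorem 3, with paths indexed by $j\in\mathbb Z_M$. A set is feasible if it contains a whole path, or if it contains
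$$
\bigcup_{\ell=0}^r\ \bigcup_{j\in I_\sigma+t_\ell}E_{j,\ell} \tag{EC.4}
$$
for some satisfying assignment $\sigma$ and some shifts $t_0,\dots,t_r\in\mathbb Z_M$.

*The nominal problem.* Given $w\ge0$, let $\omega$ be the least weight of a path. The sets
$$
H_\ell:=\{j:\ w(E_{j,\ell})\ge\omega/(r+1)\},\qquad\ell=0,\dots,r,
$$
cover $\mathbb Z_M$. Fix $\ell$ with $|H_\ell|\ge M/(r+1)$.

If a set (EC.4) weighs less than $\omega$, then $I_\sigma+t_\ell$ meets $H_\ell$ in at most $r$ points. So $I_\sigma$ misses $(H_\ell\setminus X)-t$ for some shift $t$ and some $X$ with $|X|\le r$. There are polynomially many such sets, each of size at least $M/(r+1)-r\ge\delta M$. Lemma EC.1 lists all relevant $\sigma$. For each satisfying one, optimize the shifts separately, and compare the result with the lightest path. This solves the nominal problem in polynomial time.

*The gap.* If $\varphi$ is unsatisfiable, every feasible set contains a path. The strategy of nature in the proof of Theorem 3 gives
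$$
V_k^r\ge\eta=\frac b{(r+1)k}.
$$

Suppose that $\sigma$ satisfies $\varphi$. A translate of $I_\sigma$ meets the translates for at most $P^2$ shifts, so greedy selection gives at least $M/P^2$ pairwise disjoint translates. At level $\ell$, take
$$
N_\ell:=\Big\lfloor\frac k{(r+1)P^2b^\ell}\Big\rfloor\ge\frac k{2(r+1)P^2b^\ell}
$$
of them. The inequality holds because $k/b^\ell\ge b\ge(r+1)P^2$ for large $D$. In a single round, observe all blocks $E_{j,\ell}$ indexed by these translates. This takes at most $\sum_\ell N_\ell Pb^\ell\le k$ observations.

At each level, select the cheapest observed translate. The result has the form (EC.4). If $Z_\ell$ is the total deviation on level $\ell$, its cost is at most
$$
\sum_{\ell=0}^r\frac{b^{-\ell}Z_\ell}{N_\ell}\le\frac{2(r+1)P^2}k .
$$
For large $D$, the ratio between the two cases is thus at least
$$
\frac b{2(r+1)^2P^2}\ge\frac b{P^3}=k^{(1-3/q)/(r+1)}>k^{1/(r+1)-\varepsilon}.
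$$
This proves hardness of approximating the value.

Finally, simulate an $r$-round policy with the stated factor against the polynomial-time strategy of nature from Theorem 3. If $\varphi$ is satisfiable, the policy has cost below $\eta$, so its output cannot contain a path. If $\varphi$ is unsatisfiable, its output must contain one. The simulation therefore decides 3-SAT. ∎
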